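# Spectral density of random graphs with topological constraints of growing depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral density of random graphs with prescribed numbers of walks of lengths $1,\dots,L$ from each vertex has been computed for fixed $L$ by the replica method. We ask how fast $L$ may grow with the number $N$ of vertices before the resulting consistency equations, evaluated on the statistics of the sampled graph, fail for some ensemble. If the degrees have a bounded moment of order $\gamma>1$, the equations hold for every ensemble if and only if $(\gamma/(\gamma-1))^L=o(\ln N)$. If the degrees are at most $k_{\max}\ge3$, they hold whenever $L_*-L\to\infty$, where $L_*=\sqrt{\ln N/\ln(k_{\max}/2)}$. For even $k_{\max}$ the constant in $L_*$ is optimal. The positive results allow arbitrary edge biases and communities of fixed size. Beyond the thresholds we construct ensembles in which every graph has a positive density of short loops.

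## 1. Introduction

The eigenvalue distribution of a sparse random matrix depends on the fine structure of the underlying graph. Its study began with Rodgers and Bray [1]. For the simplest ensembles it is now described by distributional consistency equations, obtained by the cavity and replica methods [2, 3] and proved through local weak convergence [4].

A more faithful model of a given network is obtained by prescribing its generalised degrees, the numbers of walks of lengths $1,\dots,L$ leaving each vertex [5]. Rogers, Pérez Vicente, Takeda and Pérez Castillo [6] gave a replica solution of this ensemble, and of a version with communities, for fixed depth $L$. Their formula involves only the joint statistics of the generalised degrees of a vertex and its neighbours. They also remarked that these constraints do not detect loops.

At fixed depth, formulas of this kind can be justified by existing methods. The spectral density is continuous under local convergence [4, 7]. Local limits are known for graphs with prescribed tree neighbourhoods of fixed depth [8], and for graphs with prescribed degrees between a fixed number of vertex classes [9]. These results do not cover a growing depth, for which the statistics need have no limit. Some restriction is then unavoidable, since long walks can identify the vertices of a graph and even the graph itself [10, 11]. We know of no earlier result locating this restriction.

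In this paper we prove the formula of [6] at growing depth and find the depth at which it can first fail. The formula is always evaluated on the statistics of the sampled graph, so we neither assume nor prove that these statistics are self-averaging. The results are as follows.

* Suppose the degrees have a bounded moment of order $\gamma>1$, and put $\kappa=\gamma/(\gamma-1)$. The formula holds for all such ensembles **if and only if** $\kappa^L=o(\ln N)$. The counterexamples need no edge bias.
* Suppose the degrees are at most a constant $k_{\max}\ge3$, and put $L_*=\sqrt{\ln N/\ln(k_{\max}/2)}$. The formula holds for all such ensembles if $L_*-L\to\infty$. If $k_{\max}$ is even and $L\ge\theta L_*$ for a fixed $\theta>1$, it fails for a suitable choice of generalised degrees and edge bias.

The positive results are Theorem 1, and their converses are Theorems 2 and 3.

Several of our tools are borrowed. The decomposition of a constrained graph into edge colours follows [8, 12, 13], and the switching argument is of the kind used by McKay [14]. Counting integer sequences with Chebyshev polynomials goes back to the theory of transfinite diameter [15]. The doubly exponential growth behind $\kappa^L$ is familiar from distances in scale-free graphs [16]. Our bounded-degree example uses butterfly networks [17] and Behrend's sets [18], the latter in the spirit of [19, 20].

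Section 2 fixes the ensembles. In section 3 we count the generalised degrees that can occur in one graph, and in section 4 we deduce the spectral density. Section 5 contains the constructions beyond the critical depth, and section 6 lists what remains open.

## 2. Ensemble definitions

We identify a simple graph on $\{1,\dots,N\}$ with its connectivity matrix $C=(c_{ij})$. Its generalised degrees are

$$k_i^{(0)}(C)=1,\qquad k_i^{(\ell)}(C)=\sum_jc_{ij}k_j^{(\ell-1)}(C).\tag{1}$$

We call $\mathbf k_i=(k_i^{(1)},\dots,k_i^{(L)})$ the *type* of vertex $i$, and write $k_i=k_i^{(1)}$ for its degree. Given types $\mathbf k_1,\dots,\mathbf k_N$ with mean degree $c$, and a symmetric edge bias $Q$ with $0\le cQ/N\le1$, a graph is drawn with probability proportional to

$$W_N(C)=\prod_{i<j}\Big[\frac cNQ(\mathbf k_i,\mathbf k_j)\delta_{c_{ij},1}+\Big(1-\frac cNQ(\mathbf k_i,\mathbf k_j)\Big)\delta_{c_{ij},0}\Big]\prod_i\delta_{\mathbf k_i(C),\mathbf k_i}.\tag{2}$$

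We assume that some graph has positive weight. The depth $L\ge1$, the types and $Q$ may all depend on $N$.

To include communities, fix $M$ and two laws $\nu,\mu$ on $M\times M$ matrices with entries in $\{0,1\}$. The law $\nu$ is supported on symmetric matrices, and $\mu(B)=\mu(B^T)$. Draw independent $A_i\sim\nu$ and $B_{ij}=B_{ji}^T\sim\mu$. Let $H$ be the matrix with diagonal blocks $A_i$ and off-diagonal blocks $c_{ij}B_{ij}$. The choice $M=1$, $A=0$, $B=1$ gives $H=C$.

We write $\rho_H$ for the empirical eigenvalue distribution of $H$, and $\operatorname{dist}$ for the Lévy distance, which metrises weak convergence. By interlacing, a symmetric perturbation of rank $r$ moves $\rho_H$ by at most $r/MN$.

We use three conditions on the degrees, each implying the one before it.

* **(U)** The tail $\tau(D)=\sup_NN^{-1}\sum_{i:k_i>D}k_i$ tends to $0$ as $D\to\infty$.
* **(P)** $N^{-1}\sum_ik_i^\gamma\le K$ for constants $\gamma>1$ and $K>0$. We put $\kappa=\gamma/(\gamma-1)$.
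* **(B)** $k_i\le k_{\max}$ for a constant $k_{\max}\ge3$. We put $a=k_{\max}/2$ and $L_*=\sqrt{\ln N/\ln a}$.

## 3. Asymptotic graph statistics

### 3.1. General structure

The *colour* of an edge is the unordered pair of types of its ends. The *profile* of vertex $i$ lists the number $n_i(\mathbf q)$ of its neighbours of each type $\mathbf q$. The simple graphs with given profiles form a *class*.

**Lemma 1.** *Conditionally on the profiles, a graph drawn from (2) is uniform on its class, and its subgraphs of different colours are independent.*

*Proof.* Let $C'$ have the same profiles as a graph of positive weight. Induction on $\ell$ in (1) gives $k_i^{(\ell)}(C')=\sum_{\mathbf q}n_i(\mathbf q)q^{(\ell-1)}=k_i^{(\ell)}$, so $C'$ satisfies the constraints. The first product in (2) depends only on the number of edges of each colour, and is therefore constant on the class. Different colours use disjoint sets of vertex pairs, so the class is a product over colours. ∎

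The profiles determine three distributions, which we denote collectively by $P_C$. They are the empirical versions of those in [6].

* $p(\mathbf k)$ is the fraction of vertices of type $\mathbf k$.
* $P(\{\mathbf q_t\}|\mathbf k)$ is the law of the neighbours' types at a uniformly chosen vertex of type $\mathbf k$.
* $P(\{\mathbf q_t\}|\mathbf q,\mathbf k)$ is the law of the types of the remaining neighbours at the head of a uniformly chosen directed edge from type $\mathbf q$ to type $\mathbf k$.

Any such statistics $P$ define a multitype branching tree $\mathcal T[P]$. Its root and the root's children are drawn from the first two laws, and later generations from the third. These definitions also make sense when the types are arbitrary labels. We use them in this way after deleting colours.

We say that the types are *few* if, for every $\eta>0$, some set of $o(\sqrt N)$ types accounts for all but $\eta N$ vertices. Section 4 will need only this property and (U).

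### 3.2. Case of unbounded degrees

**Lemma 2.** *The types are few if (U) holds and $L$ is bounded, or if (P) holds and $\kappa^L=o(\ln N)$.*

*Proof.* Under (U), at most $(s(1+D)+\tau(D))N$ vertices lie within distance one of a set of $sN$ vertices, for any $D$. Thus small sets have small neighbourhoods, uniformly in $N$. If $L$ is bounded and $D$ is large, all but $\eta N$ vertices are therefore at distance at least $L$ from every vertex of degree above $D$. Their types have entries at most $D^L$, so there are boundedly many of them.

Under (P), put $K_1=1+K^{1/\gamma}$. By Hölder's inequality, at most $K_1s^{1/\kappa}N$ vertices lie within distance one of a set of $sN$ vertices. Since $\sum_{j\ge0}\kappa^{-j}=\gamma$, at most $K_1^\gamma s^{\kappa^{-j}}N$ lie within distance $j$. For a constant $\xi>0$ define

$$\ln D_j=\xi\kappa^j(L-j),\qquad 0\le j<L.$$

The fraction of degrees above $D_j$ is at most $K_1^\gamma D_j^{-\gamma}$. Hence the fraction of vertices which, for some $j$, lie within distance $j$ of a degree above $D_j$ is at most

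$$K_1^{2\gamma}\sum_{j<L}e^{-\gamma\xi(L-j)}.$$

This is below $\eta$ for large $\xi$. Every other vertex has $0\le k^{(\ell)}\le D_0\cdots D_{\ell-1}$. The logarithm of the number of such types is at most

$$L\ln2+\xi\sum_{j<L}\kappa^j(L-j)^2=O(\kappa^L)=o(\ln N).\qquad∎$$

### 3.3. Case of bounded degrees

The trivial range of $k^{(\ell)}$ is $k_{\max}^\ell$. Once the shorter walks are known, its range at a typical vertex is smaller by a factor of order $2^\ell$.

**Lemma 3.** *Under (B), for each $\eta>0$ there is a constant $c_\eta\ge1$ such that at most $c_\eta^La^{L^2/2}$ types account for all but $\eta N$ vertices. In particular, the types are few if $L_*-L\to\infty$.*

*Proof.* Let $C$ realise the types, and let $T_\ell$ be the Chebyshev polynomial of the first kind. The polynomial $2a^\ell T_\ell(x/2a)$ is monic, and it is bounded by $2a^\ell$ on the interval $[-2a,2a]$, which contains the spectrum of $C$. Put

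$$y^{(\ell)}=2a^\ell T_\ell(C/2a)\mathbf 1,\qquad u_i^{(\ell)}=\lfloor y_i^{(\ell)}/a^\ell\rfloor,$$

where $\mathbf 1$ is the all-ones vector. Then $\|y^{(\ell)}\|_2\le2a^\ell\sqrt N$, so the average of $|u_i^{(\ell)}|$ over $i$ is at most $3$. With $\xi=\lceil3/\eta\rceil$, all but $\eta N$ vertices satisfy $\sum_\ell|u_i^{(\ell)}|\le\xi L$. The number of integer vectors obeying this inequality is at most

$$2^L\binom{\xi L+L}{L}\le(2e(\xi+1))^L.$$

Now $y_i^{(\ell)}$ equals $k_i^{(\ell)}$ plus a fixed linear combination of $k_i^{(0)},\dots,k_i^{(\ell-1)}$. Given those entries and $u_i^{(\ell)}$, the integer $k_i^{(\ell)}$ lies in an interval of length $a^\ell$, and so has at most $2a^\ell$ values. Multiplying over $\ell$ proves the first claim.

Finally, $\sqrt N=a^{L_*^2/2}$. For $L\le L_*$ we obtain

$$c_\eta^La^{L^2/2}/\sqrt N\le\big(c_\eta a^{-(L_*-L)/2}\big)^{L_*},$$

which gives the second claim. ∎

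## 4. The spectral density below the critical depth

### 4.1. General calculation

We treat graphs with and without communities together. Put $\lambda_\varepsilon=\lambda-\mathrm i\varepsilon$ with $\varepsilon>0$. The consistency equation of [6] asks for laws $\psi(\cdot|\mathbf q,\mathbf k)$ on complex $M\times M$ matrices such that

$$\psi(\cdot|\mathbf q,\mathbf k)=\text{law of }\Big(\mathrm i(\lambda_\varepsilon-A)+\sum_tB_t\Delta_tB_t^T\Big)^{-1}.\tag{3}$$

Here $\{\mathbf q_t\}$ is drawn from $P(\cdot|\mathbf q,\mathbf k)$. Given this draw, $\Delta_t\sim\psi(\cdot|\mathbf k,\mathbf q_t)$, $A\sim\nu$ and $B_t\sim\mu$ are independent. Let $\psi_{\rm phys}(\cdot|\mathbf k)$ be the law of the same expression with $\{\mathbf q_t\}$ drawn from $P(\cdot|\mathbf k)$. The predicted density is the weak limit

$$\rho[P]=\lim_{\varepsilon\to0^+}\frac1{\pi M}\operatorname{Re}\sum_{\mathbf k}p(\mathbf k)\int\psi_{\rm phys}(d\Delta|\mathbf k)\operatorname{Tr}\Delta.\tag{4}$$

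The following standard fact (compare [4]) shows that $\rho[P_C]$ is well defined for every finite graph.

**Lemma 4.** *If $\mathcal T[P]$ has bounded degrees, then (3) has a unique solution supported on $\Delta+\Delta^*\ge0$. The measure $\rho[P]$ is the expected spectral measure of the operator $H$ built on $\mathcal T[P]$, averaged over the $M$ coordinates at the root.*

*Proof.* By the Schur complement formula, the root blocks of $(\mathrm i(\lambda_\varepsilon-H))^{-1}$ on the branches of the tree solve (3). For this solution, the expression in (4) before the limit is the stated measure convolved with a Cauchy kernel of width $\varepsilon$.

Any admissible solution has $\|\Delta\|\le1/\varepsilon$. Iterating (3) represents it as the root block of $X^{-1}$, where $X$ is $\mathrm i(\lambda_\varepsilon-H)$ on a branch cut at depth $n$, plus a term supported at depth $n$. We have $X+X^*\ge2\varepsilon$ and $\|X\|\le x$, with $x$ independent of $n$ and of the solution. Hence

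$$X^{-1}=\frac{\varepsilon}{x^2}\sum_{j\ge0}\Big(1-\frac{\varepsilon X}{x^2}\Big)^j,\qquad\Big\|1-\frac{\varepsilon X}{x^2}\Big\|^2\le1-\frac{\varepsilon^2}{x^2}.$$

The root blocks of the terms with $j<n$ do not involve the boundary term. Letting $n\to\infty$ proves uniqueness. ∎

With many colours, a random pairing of half-edges may be very unlikely to produce a simple graph. We therefore need an estimate that does not depend on the number of colours.

**Lemma 5.** *Let $C$ be uniform on a class with at least $R$ vertices and degrees at most $D$, in which every colour present has at least $R$ edges. Then*

$$\mathbb E\operatorname{dist}(\rho_H,\rho[P_C])\le\delta(D,R),$$

*where $\delta$ depends only on $D,R,M$ and tends to $0$ as $R\to\infty$.*

*Proof.* Give vertex $i$ exactly $n_i(\mathbf q)$ distinguishable half-edges of kind $(\mathbf k_i,\mathbf q)$, to be paired with half-edges of kind $(\mathbf q,\mathbf k_i)$. Every graph of the class comes from the same number of pairings. We may thus use a uniform pairing among those giving simple graphs.

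Condition on $t$ known pairs. Let $e$ be a further half-edge, and let $m\ge R$ be the number of half-edges of the opposite kind. Fix one of these, $f$. In a pairing containing $ef$, choose $f'$ of the same kind as $f$, outside the known pairs, at a vertex whose distance from the vertex of $e$ is at least $4$. There are at least $m-2t-4D^4$ choices. If $e'$ is the partner of $f'$, replace $ef,e'f'$ by $ef',e'f$. The new pairing is simple, keeps the known pairs, and determines both $f'$ and the old pairing. Consequently, for large $R$,

$$\mathbb P(e\text{ is paired with }f\mid\text{known pairs})\le(m-2t-4D^4)^{-1}.\tag{5}$$

This holds for every $f$. For bounded $t$, the partner of $e$ is therefore within total variation $O(1/R)$ of a uniform choice among all $m$ half-edges. A uniform choice falls on a vertex already met with probability $O(1/R)$. On the other hand, starting from a uniform vertex and making independent uniform choices, each leading to a fresh copy of its vertex, generates exactly $\mathcal T[P_C]$.

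Fix $s$. It follows that the balls of radius $s$ about two independent uniform vertices, with their matrices $A$ and $B$, can be coupled to those in two independent trees with failure probability $O(1/R)$. The $s$th moment of $\rho_H$ is the average over vertices of a bounded function of such a ball. Its mean square deviation from the $s$th moment of $\rho[P_C]$ is thus $O(1/R)$, with a constant depending only on $s,D,M$.

Both measures are supported in $[-M(D+1),M(D+1)]$. The probability measures on this interval form a compact set and are determined by their moments. So closeness of sufficiently many moments implies any prescribed closeness in Lévy distance, which proves the lemma. ∎

Suppose next that we delete some colours, containing $b$ edges in all, and thereby turn $C,H$ into $C',H'$. Then

$$\operatorname{dist}(\rho_H,\rho_{H'})\le2b/N,\qquad\operatorname{dist}(\rho[P_C],\rho[P_{C'}])\le2b/N.\tag{6}$$

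The first bound holds because each edge contributes rank at most $2M$. For the second, take $n$ disjoint copies of $C$ and draw a uniform graph from their class. Deleting the same colours gives a uniform graph from the class of $n$ copies of $C'$. These classes have statistics $P_C$ and $P_{C'}$, and each of their colours has at least $n$ edges. Apply the first bound to the two graphs, and let $n\to\infty$ in Lemma 5.

We can now prove the formula.

**Theorem 1.** *Suppose that (U) holds and the types are few. Then, for every choice of $Q$, with or without communities,*

$$\mathbb E\operatorname{dist}(\rho_H,\rho[P_C])\longrightarrow0\qquad(N\to\infty).\tag{7}$$

*In particular, (7) holds in each of the following cases:*

1. *(U) holds and $L$ is bounded;*
2. *(P) holds and $\kappa^L=o(\ln N)$;*
3. *(B) holds and $L_*-L\to\infty$.*

*Proof.* Fix $D,R,\eta$ and condition on the profiles. Delete each colour that involves a degree above $D$ or has fewer than $R$ edges.

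At most $\tau(D)N$ edges meet a degree above $D$. At most $D\eta N$ other edges meet one of the $\eta N$ exceptional vertices. The remaining edges have $o(N)$ colours, since their ends have $o(\sqrt N)$ types. The number of deleted edges therefore satisfies

$$b/N\le\tau(D)+D\eta+o(1),$$

uniformly in the profiles. By Lemmas 1 and 5 and the bounds (6), the expectation in (7) is at most

$$\delta(D,R)+4\tau(D)+4D\eta+o(1).$$

Let $N\to\infty$, $\eta\to0$, $R\to\infty$ and $D\to\infty$, in this order. The three cases follow from Lemmas 2 and 3. ∎

### 4.2. Case of fixed $L$

To recover the statement of [6], fix $L$ and assume (U). Assume also that the empirical law of the pair (type, profile) converges in probability to a fixed probability law, with statistics $P$.

Let a superscript $D$ denote deletion of the colours involving a degree above $D$. The offspring laws converge for every colour of positive limiting density, and only those colours occur in $\mathcal T[P^D]$. Hence the law of $\mathcal T[P_C^D]$, cut at any fixed depth, converges to that of $\mathcal T[P^D]$. Comparing moments gives $\rho[P_C^D]\to\rho[P^D]$ in probability.

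By (6), the measures $\rho[P^D]$ form a Cauchy sequence as $D\to\infty$. Their limit is (4) when the degrees are bounded, and we take it as the meaning of (4) otherwise. Theorem 1 and (6) now give $\rho_H\to\rho[P]$ in probability. The mean spectral density has the same limit.

## 5. Ensembles beyond the critical depth

Throughout this section $H=C$. In each example we build a graph $G_0$ and prescribe its types.

Both constructions write information into the types by attaching leaves, called *markers*, at chosen distances from a vertex set $U$. The *height* of a vertex is its distance from $U$. Let $G_{<h}$ be $G_0$ without the markers of height at least $h$. For $u\in U$, let $\varphi_h(u)$ count the walks of length $h$ from $u$ to markers of height $h$. Such walks gain height at every step, and they are the only walks of length $h$ from $u$ that leave $G_{<h}$. Thus $k_u^{(h)}(G_0)=k_u^{(h)}(G_{<h})+\varphi_h(u)$. If an automorphism of $G_{<h}$ takes $u$ to $u'\in U$, it follows that

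$$k_{u'}^{(h)}-k_u^{(h)}=\varphi_h(u')-\varphi_h(u).\tag{8}$$

### 5.1. Case of unbounded degrees. Forced cliques

Trees are bipartite, so every measure $\rho[P]$ is symmetric about zero. We show that the constraints alone can exclude this symmetry.

**Theorem 2.** *Fix $\gamma>1$ and $K>0$, and suppose $\limsup\kappa^L/\ln N>0$. There are realisable types satisfying (P) and a constant $\delta>0$ such that, for infinitely many $N$, every graph $C$ with these types has $\rho_C$ at distance at least $\delta$ from every symmetric measure. Hence (7) fails for every admissible $Q$, including $Q\equiv1$.*

*Proof.* **Construction.** Put $r=\lceil\gamma\rceil+1\ge3$ and $\Lambda=(r+5)^2$. Let $s$ be a large constant and $b$ a large integer. Take $U=(\mathbb Z_2^b)^r$, of size $n=2^{br}$, and call its elements $x=(x_1,\dots,x_r)$ *anchors*. Set

$$h_0=0,\qquad h_j=\min\{\lceil s\kappa^j\rceil+j,\ b(r-1)\}\quad(j\ge1),$$

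and let $J$ be the first index with $h_J=b(r-1)$. For each $t=1,\dots,r$, choose nested subgroups $U_{t,j}$ of order $2^{h_j}$, ending with $U_{t,J}=\{x:x_t=0\}$. Build $G_0$ as follows.

1. For each $t$ and $1\le j\le J$, introduce a vertex for each coset of $U_{t,j}$. Join it to the cosets of $U_{t,j-1}$ that it contains, those of $U_{t,0}$ being the anchors.
2. Attach a path of $t$ new vertices to each coset of $U_{t,J}$.
3. Give each coset vertex and path vertex introduced above the fewest extra leaves that make its degree $1$ modulo $\Lambda$.
4. Each path corresponds to a value of $x_t$, read as an integer in $[0,2^b)$. Attach $\Lambda x_t$ markers to its far end.
5. Join each anchor to all five vertices of its own new copy of $K_5$.

For $j\ge2$, the cosets of level $j$ contribute to $\sum_ik_i^\gamma$ at most a constant times

$$n\,2^{(\gamma-1)h_j-\gamma h_{j-1}}\le n\,2^{2\gamma-1-j}.$$

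Level one contributes $O(n)$, and the paths contribute $O(2^{b(1+\gamma)})=O(n)$. Apart from anchors and clique vertices, there are at most $2r\Lambda2^{-h_1}n+O(4^b)\le n$ vertices when $s$ and $b$ are large. So $G_0$ has at most $7n$ vertices and $\sum_ik_i^\gamma\le c_1n$, with $c_1$ independent of $b$.

Choose $b$ maximal subject to $7n\le N$ and $c_1n\le KN$, and add isolated vertices to reach $N$. Then (P) holds and $n/N$ is bounded below. Also $s\kappa^{J-1}\le\log_2N$. For sufficiently large $s$, the hypothesis therefore gives $L\ge J+r+3$ for infinitely many $N$. We consider these $N$.

The markers of index $t$ have height $J+t+1$, and $\varphi_{J+t+1}(x)=\Lambda x_t$. If $x$ and $x'$ first differ in coordinate $t$, translation by $x'-x$ preserves all markers of smaller height. By (8), distinct anchors thus differ in a generalised degree of order at most $L-2$.

**The cliques are forced.** Let $C$ have the types of $G_0$. Every non-isolated vertex other than an anchor or a clique vertex has degree $1$ modulo $\Lambda$. If a vertex of $C$ is adjacent to $\alpha$ clique vertices and $\beta$ anchors, then

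$$k^{(2)}-k^{(1)}\equiv4\alpha+(r+4)\beta\pmod\Lambda.$$

At an anchor or a clique vertex the right side is less than $\Lambda$, so it equals its value in $G_0$. That value is $20$ at an anchor and $r+20$ at a clique vertex. Hence each anchor has at most five clique neighbours, and each clique vertex has at least one anchor neighbour. Counting these edges from both sides forces equality in both statements. Each clique vertex then has $\alpha=4$.

Let $y_x$ and $z_x$ be the vectors of generalised degrees of orders $1,\dots,L-1$ at the anchor $x$ and at its clique vertices in $G_0$. Order vectors lexicographically. Since $z_x^{(\ell+1)}=4z_x^{(\ell)}+y_x^{(\ell)}$, the inequality $y_x>y_{x'}$ implies $z_x>z_{x'}$.

By (1), the vectors of the neighbours in $C$ of a clique vertex of $x$ sum to $4z_x+y_x$. If $y_x$ is the largest anchor vector, this is possible only when those neighbours are $x$ and the other four vertices of its clique. Neither $x$ nor this clique can then have further clique neighbours. Repeating the argument in decreasing order of $y_x$ shows that all the cliques are attached exactly as in $G_0$.

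**The spectrum.** A vector of sum zero supported on one clique is an eigenvector with eigenvalue $-1$. This eigenvalue thus has multiplicity at least $4n$, which leaves at most $3n$ positive eigenvalues. If a symmetric measure is at distance less than $\delta<1/2$ from $\rho_C$, then

$$4n/N\le\rho_C\big((-\infty,-1]\big)\le\rho_C\big([1-2\delta,\infty)\big)+2\delta\le3n/N+2\delta.$$

Hence $\delta\ge n/2N$, which is bounded below. ∎

### 5.2. Case of bounded degrees. Forced ladders

Just above $L_*$, Lemma 3 allows only slightly more than $\sqrt N$ typical types, so the types cannot identify a positive fraction of the vertices. We arrange instead that colours identify edges, and use Behrend's sets to prevent those edges from being reassembled differently.

**Theorem 3.** *Fix an even $k_{\max}\ge4$ and $\theta>1$. There is $\delta>0$ such that, for all large $N$ and all $L\ge\theta L_*$, some ensemble satisfying (B), with $Q$ taking values in $\{0,1\}$, has the following property. Every graph $C$ of positive weight has at least $\delta N$ cycles of length four and satisfies $\operatorname{dist}(\rho_C,\rho[P_C])\ge\delta$.*

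*Proof.* Here $a=k_{\max}/2\ge2$ is an integer. Choose integers $m,r\ge2$ so large that, with $S=m+3$,

$$\frac r{r+1}\,\frac mS\,(1-S^{-2})\,\theta^2>1.\tag{9}$$

Let $F=\mathbb Z_a^m\times\mathbb Z_2$, and fix $w=2^{g-1}\ge\max(4^{8r},|F|)$. Put

$$J=\lfloor(\theta L_*-g-2)/S\rfloor,\qquad E=F^J.$$

Elements of $E$ are written $e=(e_1,\dots,e_J)$. Note that $\ln|E|=o(\ln N)$.

**Step 1: a network carrying markers.** The network has one *input* for each $e\in E$. This input is the root of a complete binary tree whose $w$ terminal vertices are the strings $(x,e)$, $1\le x\le w$. These strings form the first layer. We add further layers in $J$ rounds, round $j$ consisting of the following $S$ steps.

* Copy the last layer, joining each string to its copy.
* For each of the $m$ digits of $e_j$ in $\mathbb Z_a$, add a new copy of the layer. Join an old string to a new one when they agree outside that digit.
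* Add a layer in which the binary digit of $e_j$ is erased, joining each old string to its shortened version.
* Copy the last layer again, joining each string to its copy.

Call the layer from which round $j$ starts the $j$th *port layer*, and attach a path of $S$ new vertices to each of its vertices. The inputs will have height one, so the $j$th port layer has height $g+(j-1)S$. A path vertex of height $g+t$, where $1\le t\le JS$, is a *site of time $t$*. Each site may receive one marker.

All degrees are at most $2a$, even after the inputs and sites receive their extra edges. The layers halve in size in each round, so the network has $O(|E|)$ vertices, uniformly in $J$.

Let $j=\lceil t/S\rceil$. Walks gaining height at every step from the input $e$ reach exactly

$$w(t)=wa^{m(j-1)}$$

sites of time $t$, each by one walk. The strings to which these sites are attached retain $e_j,\dots,e_J$. Their entry $x$ and the $\mathbb Z_a$ digits of their first $j-1$ factors are arbitrary. Use these arbitrary entries, in a fixed way, to number the sites from $1$ to $w(t)$.

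**Step 2: the skeleton.** For an integer $n$ chosen below, take the circular ladder with vertices $v=(i,\sigma)\in\mathbb Z_{4rn}\times\mathbb Z_2$. The neighbours of $v$ are $(i\pm1,\sigma)$ and $(i,\sigma+1)$. The *skeleton* consists of $|E|$ disjoint copies of this ladder. Its vertex set $U$ consists of the pairs $(e,v)$. For each $v$ take one network, and join its input $e$ to $(e,v)$ for every $e$.

The *role* of a skeleton vertex is $(i\bmod4r,\sigma)$. We number the roles from $0$ to $8r-1$. The three skeleton neighbours of a vertex have distinct roles.

Each skeleton vertex also carries $2r$ *registers*

$$z_j=\lfloor(i-2j)/4r\rfloor\bmod n,\qquad j=1,\dots,2r.$$

It *shows* a list of $r+1$ of them. The first $r$ entries are registers $1,\dots,r$ if $i+\sigma$ is even, and $r+1,\dots,2r$ otherwise. The last entry is the register $j$ for which $i\equiv2j-1$ or $2j$ modulo $4r$. Register $j$ changes only between these two columns, so the following holds.

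> $(\star)$ A register not shown at a skeleton vertex has the same value at its three skeleton neighbours, and all three show it in the same position.

**Step 3: the markers.** Behrend's construction [18] gives a set of $q^{1-o(1)}$ integers in $[0,q/3)$ in which $x_1+x_2+x_3=3x_4$ implies $x_1=x_2=x_3=x_4$. Indeed, take integers with $\lfloor\sqrt{\ln q}\rfloor$ digits in the largest base that fits, with all digits below a third of the base, and keep those having the most frequent sum of squared digits. There are no carries in the equation, and strict convexity of the squared norm forces equality.

Call the times $J+2\le t\le JS$ *late*, and put $q_t=\lfloor w(t)^{1/(r+1)}\rfloor$. For late $t$ and $1\le j\le2r$, choose pairwise coprime positive integers $n_{t,j}$ no larger than the size of the Behrend set for $q_t$. Let $\beta_{t,j}$ inject $\mathbb Z_{n_{t,j}}$ into that set, and put $n=\prod_{t,j}n_{t,j}$.

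At each time $t$, a skeleton vertex $u$ receives a *label* and an integer $0\le f_t(u)\le w(t)$.

* At time $1$ the label is the role, and $f_1=4^{\rm role}$.
* At times $2\le t\le J+1$ the label is $e_{t-1}$, and $f_t$ is an injective function of it.
* At late times the label is $(z_j\bmod n_{t,j})_{j\le2r}$. The $r+1$ digits of $f_t$ in base $q_t$ are the numbers $\beta_{t,j}(z_j\bmod n_{t,j})$, as $j$ runs through the list shown at $u$.

By the Chinese remainder theorem, the labels together determine $u$.

In the network belonging to $v$, attach a marker to a site of time $t$ when its number is at most $f_t(e,v)$. This is well defined: the only factor of $e$ that may be needed is $e_{t-1}$, which the site retains because $t-1\ge\lceil t/S\rceil$ for $t\ge2$. These markers have height $\ell_t=g+t+1\le L-1$, and $\varphi_{\ell_t}=f_t$.

The group $E\times\mathbb Z_n$ acts on the graph without markers, by translating strings and rotating the ladder through multiples of $4r$ columns. It is transitive on the skeleton vertices of each role. An element that preserves the time-$t$ label of one skeleton vertex preserves the time-$t$ label of all of them. If it preserves all labels before time $t$, it also preserves the numbering of the sites of earlier times, and hence their markers. So (8) gives

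$$k_{u'}^{(\ell_t)}-k_u^{(\ell_t)}=f_t(u')-f_t(u)\quad\text{if }u,u'\text{ have the same labels before time }t.\tag{10}$$

For $t=1$ this holds for all pairs, since the graph without markers has automorphisms acting transitively on $U$. For $t\ge2$, the hypothesis of (10) passes from $u,u'$ to their skeleton neighbours of equal role.

**Step 4: the size.** At late times $q_t$ is exponentially large in $J$, while only $O(J)$ moduli are needed. By Chebyshev's prime estimates we may take the $n_{t,j}$ to be distinct odd primes of size $q_t^{1-o(1)}$. Then

$$\ln n\sim\frac{2r}{r+1}\sum_{t=J+2}^{JS}\ln w(t)\sim\frac r{r+1}\,\frac mS\,(1-S^{-2})\,(JS)^2\ln a.$$

Since $(JS)^2\ln a\sim\theta^2\ln N$, condition (9) makes this value of $n$ larger than $N$.

The construction has at most $c_2|E|n$ vertices, with $c_2$ independent of $J$ and $n$. Replace the primes by $1$, one at a time, until $n\le N/(c_2|E|)$. Then put in place of the last prime removed the largest power of two that preserves this inequality. The moduli remain admissible, and

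$$|U|=8r|E|n\ge4rN/c_2.\tag{11}$$

Add isolated vertices to obtain a graph $G_0$ on $N$ vertices. Prescribe its types, and let $Q$ be $1$ on the colours occurring in $G_0$ and $0$ on all others.

**Step 5: what types and colours determine.** Skeleton vertices have $(k^{(1)},k^{(2)})=(4,15)$, and no other vertex does. Indeed, for $a=2$ a network vertex of degree four has two neighbours in each adjacent layer, so its $k^{(2)}$ is even. For $a=3$ it has three neighbours of degree six. For $a\ge4$ there is no such vertex.

Applying (10) successively at times $1,\dots,J+1$ shows that the type of a skeleton vertex $(e,v)$ determines its role and $e$.

Moreover, *distinct skeleton edges have distinct colours*. Let $uv$ and $u'v'$ be skeleton edges with $\mathbf k_u=\mathbf k_{u'}$ and $\mathbf k_v=\mathbf k_{v'}$. If $u\ne u'$, their labels first differ at a late time $t$. By (10), $f_t(u)=f_t(u')$ and $f_t(v)=f_t(v')$. By $(\star)$, these two numbers determine the whole label at time $t$, a contradiction. So $u=u'$, and equality of roles gives $v=v'$.

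**Step 6: the skeleton is forced.** Let $C$ have positive weight, and consider a vertex $x\in U$ of $C$. Each of its four edges has a colour occurring in $G_0$. So there are edges $u_hv_h$ of $G_0$, for $h=1,\dots,4$, such that each $u_h$ has the type of $x$ and the $v_h$ have the types of its neighbours.

Each $v_h$ is either a skeleton vertex, of degree four, or an input, of degree three. Their degrees sum to $15$, so exactly one is an input, say $v_4$. Put $u=u_4$, and let $v_1',v_2',v_3'$ be its skeleton neighbours. Comparing (1) at $x$ in $C$ with (1) at $u$ in $G_0$ gives

$$\sum_{h=1}^3k_{v_h}^{(\ell)}=\sum_{h=1}^3k_{v_h'}^{(\ell)}\qquad(\ell\le L-1).\tag{12}$$

A sum of three powers of four determines its terms. By (10) at time $1$, we may therefore number the vertices so that $v_h$ and $v_h'$ have the same role.

We claim that $u_1=u_2=u_3=u$. Otherwise let $t$ be the first time at which their labels are not all equal. It is a late time, because the four vertices have the same type. Equations (10) and (12) yield

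$$f_t(u_h)=f_t(u)\quad(h=1,2,3),\qquad\sum_{h=1}^3f_t(v_h)=\sum_{h=1}^3f_t(v_h').$$

The first equation says that the residues of the shown registers agree. The sums in the second have no carries in base $q_t$. For a register $j$ not shown at $u$, property $(\star)$ therefore gives

$$\sum_{h=1}^3\beta_{t,j}\big(z_j(u_h)\big)=3\beta_{t,j}\big(z_j(u)\big),$$

with arguments taken modulo $n_{t,j}$. By the Behrend property these residues agree too. This contradicts the choice of $t$ and proves the claim. Hence also $v_h=v_h'$.

Define $\pi(x)=u$. The map $\pi$ preserves types, and the three neighbours of $x$ in $U$ have the types of the three skeleton neighbours of $\pi(x)$. If $xy$ is an edge of $C$ within $U$, then both $\pi(x)$ and $\pi(y)$ lie on a skeleton edge of its colour. That edge is unique by step 5, and its ends have different types, so it is $\pi(x)\pi(y)$. Thus $\pi$ is a covering map from the subgraph of $C$ induced on $U$ to the skeleton.

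Types determine $e$, so $\pi$ maps the vertex set of each ladder into itself. A covering of a connected graph by a graph of the same size is an isomorphism. Consequently $C$ contains a copy of the skeleton, and has at least $|U|/2$ cycles of length four.

**Step 7: the spectrum.** The number of closed walks of length four from $i$ that do not traverse a cycle is $k_i^2+k_i^{(2)}-k_i$. By Lemma 4, its average over $i$ is the fourth moment of $\rho[P_C]$. Each four-cycle contributes eight further closed walks, so

$$\int\lambda^4\,d\rho_C-\int\lambda^4\,d\rho[P_C]\ge4|U|/N.$$

The right side is bounded below by (11). Both measures are supported in $[-k_{\max},k_{\max}]$, so their Lévy distance is bounded below as well. ∎

For $L=\lceil\theta L_*\rceil$, Lemma 3 shows that $N^{\theta^2/2+o(1)}$ types account for all but $\eta N$ vertices of this example. Since $\theta>1$ is arbitrary, the exponent $1/2$ in the hypothesis of Theorem 1 is also optimal.

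## 6. Conclusions

The consistency equations of [6], evaluated on the statistics of the sample, remain exact well beyond fixed depth. Under a moment bound of order $\gamma>1$ they hold for all ensembles precisely when $(\gamma/(\gamma-1))^L=o(\ln N)$. For even maximum degree $k_{\max}\ge4$ the critical depth is asymptotic to $\sqrt{\ln N/\ln(k_{\max}/2)}$, where $k_{\max}/2$ enters as the logarithmic capacity of the interval containing the spectrum. Both thresholds concern the worst case, and particular ensembles, such as random regular graphs, obey the equations at every depth.

Three questions remain for bounded degrees. First, for odd $k_{\max}\ge5$ our results only place the critical depth between the values of $L_*$ for $k_{\max}$ and $k_{\max}-1$, and for $k_{\max}=3$ we have proved no converse. Second, Theorem 3 uses the freedom to choose $Q$, and the critical depth for $Q\equiv1$ may be larger. Third, the behaviour inside the window $L=(1+o(1))L_*$ is not settled beyond what Theorem 1 gives.
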